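# A NOTE ON THE EXACT ERROR IN ESTIMATING DISTRIBUTION FUNCTIONS FROM MOMENTS

Claude

*Autonomous unpublished manuscript*

**1. Statement of the problem.** Let $F$ be a distribution function on $[-A,A]$, and let $f_1,f_2,\dots$ be a fundamental sequence of continuous functions, that is, one whose span is dense. Suppose that we are given the numbers

$$a_i=\int_{-A}^{A} f_i(y)\,dF(y).\tag{1.1}$$

Blum [2] divides the interval into $n$ equal cells, forms a system of linear inequalities from $a_1,\dots,a_n$, and builds a step function $F_n$ from any solution. His main theorem states that $F_n(y)\to F(y)$ wherever $F$ is continuous. It gives no rate, and we ask here how large the error is.

For every fundamental sequence we obtain an upper bound at each interior point where $F$ is differentiable. It is expressed through the accuracy with which the $f_i$ approximate the powers. For the powers $f_i(y)=y^i$ themselves we find the error exactly: if $F'>0$ almost everywhere, then for almost every $y$

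$$\sup|F_n(y)-F(y)|\sim\frac{\pi^2(A^2-y^2)F'(y)}{4A\log n},\tag{1.2}$$

the supremum being taken over all solutions.

Relation (1.2) is one extreme of an explicit formula. Under the same hypothesis on $F$, this formula gives the asymptotic error when $n$ power moments are used with $N$ cells, or are known to within $\delta$, whatever the relative sizes of $n$ and $N$ or $1/\delta$. We also determine the asymptotic value of the largest mean error $\int|F_n-F|\,dy$ over all $F$. A change of scale allows us to take $A=1$ from now on.

For exact moments, the possible values of $F(y)$ are described by the Chebyshev–Markov–Stieltjes inequalities [8] (see also [15]). Their spread is governed by a Christoffel function, whose asymptotics were found under Szegő's condition by Máté, Nevai and Totik [10]. We make no claim of novelty for exact moments.

For inexact moments, logarithmic stability estimates are well known [13]. The closest results known to us concern the mean error, or Wasserstein distance. Kong and Valiant [7] bound it by $C/n$ plus $C3^n$ times the Euclidean error in the moments. Musco, Musco, Rosenblatt and Singh [11] give a finer bound in terms of Chebyshev moments. Jin, Musco, Sidford and Singh [6] show that exponential accuracy is necessary. Together these give the order $1/\min(n,\log(1/\delta))$ for the largest mean error. They leave the constant undetermined, and they do not treat a given $F$ at a given point. What is new here is the exact error, pointwise and in the mean, throughout the range in which the inaccuracy of the moments matters. This range includes Blum's own estimate.

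**2. The scale of the error.** For $0\le k\le1$ put

$$\ell(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{2+2\sqrt{1-k^2\sin^2\theta}}},\qquad 
\psi_k(z)=\frac1{1-z^2}\sqrt{\frac{2}{1+\sqrt{1+p^2}}},\quad p=\frac{2kz}{1-z^2}.\tag{2.1}$$

The function $\ell$ increases from $\pi/4$ to $\log(1+\sqrt2)$. For $|z|<1$ the number $p$ avoids the rays $\pm i[1,\infty)$. Hence, with principal roots, $\psi_k$ is analytic in the unit disc and continuous in $k$. On $(-1,1)$ we have

$$\psi_0(y)=(1-y^2)^{-1},\qquad \psi_1(y)=(1-y^2)^{-1/2},\qquad \psi_k(y)\ge\psi_k(0)=1.$$

Given a positive integer $n$ and $0<\delta<1$, let $L=\log(1/\delta)$. Let $k$ be the largest number in $(0,1]$ with $nk\,\ell(k)\le L$, and set

$$\lambda=nk,\qquad \tau(y)=\lambda\psi_k(y).\tag{2.2}$$

Thus $\lambda\ell(k)\le L$, with equality if $k<1$. Limits are taken as $n\to\infty$ and $\delta\to0$, with no relation between the two. Then $\lambda\to\infty$ and $\lambda=O(L)$. The letters $C,c$ denote positive constants independent of $n$ and $\delta$.

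The origin of (2.2) is the following extremal function. Write $\Theta_k(z)=\int_0^z\psi_k$ and $\Gamma_k=\{e^{i\theta}:|\sin\theta|\ge k\}$.

LEMMA 1. *For each $0<k\le1$, $\Theta_k$ extends continuously to $|z|\le1$, and there is a continuous subharmonic function $v_k$ in the plane with these properties.*

(a) *$v_k=|\operatorname{Im}\Theta_k|$ for $|z|\le1$. It vanishes on $[-1,1]$, is positive elsewhere, and is nondecreasing along rays from $0$.*

(b) *$v_k\le\ell(k)$ for $|z|\le1$, with equality on $\Gamma_k$.*

(c) *$v_k$ is harmonic off $[-1,1]\cup\Gamma_k$, and $v_k(z)=k^{-1}\log|z|+O(1)$ at infinity.*

PROOF. For $k=1$ take the Green function $\log|z+\sqrt{z^2-1}|$. Let $k<1$. For $\operatorname{Im}z>0$ and $|z|\ne1$, the number $\xi=2ik/(z-z^{-1})$ lies in the right half-plane slit along $[k,\infty)$, and $\operatorname{Im}\xi$ has the sign of $(|z|-1)\operatorname{Re}z$. Put

$$\alpha=\begin{cases}\arcsin\xi,&|z|<1,\\ \pi-\arcsin\xi,&|z|>1,\end{cases}\qquad \Phi=k^{-1}\sin(\alpha/2).$$

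Since $0<\operatorname{Re}\alpha<\pi$, we have $\operatorname{Re}\Phi>0$. For $|z|<1$ we have $\xi=-ip$, so that $\Phi=\xi/(2k\cos(\alpha/2))=-iz\psi_k(z)$. Further, $\Phi=O(|z\mp1|^{-1/2})$ near $\pm1$, $\Phi$ is real and positive on the real axis outside $[-1,1]$, and $\Phi=k^{-1}+O(z^{-2})$ at infinity.

At $z=e^{i\theta}$ we have $\xi=k/\sin\theta$. There are two cases.

If $\sin\theta<k$, the inner and outer limits of $\xi$ lie on opposite sides of the cut $(1,\infty)$ of the arcsine. The two limits of $\alpha$ therefore agree, and $\Phi$ is analytic across the circle. There $\operatorname{Im}\Phi$ has the sign of $-\cos\theta$.

If $\sin\theta\ge k$, the inner and outer limits of $\Phi$ are $k^{-1}\sin(a/2)$ and $k^{-1}\cos(a/2)$, where $a=\arcsin(k/\sin\theta)\le\pi/2$. Both are real, and the outer is at least the inner.

The jump of $\Phi\,dz/z$ along $\Gamma_k$ is thus purely imaginary. Hence $v_k(z)=\operatorname{Re}\int_0^z\Phi(\zeta)\,d\zeta/\zeta$ is well defined and continuous in the closed upper half-plane. Extend it by $v_k(\bar z)=v_k(z)$. In polar coordinates in the upper half-plane,

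$$r\,\partial_rv_k=\operatorname{Re}\Phi,\qquad \partial_\theta v_k=-\operatorname{Im}\Phi .$$

This gives (a), and also (c), by reflection across the real axis outside $[-1,1]$. Along the upper unit semicircle $v_k$ increases, is constant on $\Gamma_k$, and then decreases. The substitution $z=i\tan(\theta/2)$ gives $v_k(i)=\ell(k)$, which proves (b). Finally, the radial derivative jumps upward across $\Gamma_k$, and $v_k$ takes its minimum on $[-1,1]$. So $v_k$ is subharmonic, the end points of the arcs being removable by continuity. ∎

LEMMA 2. *Let $k,\lambda$ be as in (2.2). If a polynomial $P$ of degree at most $n$ satisfies $|P|\le M$ on $[-1,1]$ and $|P|\le Me^L$ for $|z|\le1$, then $|P|\le Me^{\lambda v_k}$ everywhere.*

PROOF. For $k<1$, the function $\log|P|-\lambda v_k$ is subharmonic off $[-1,1]\cup\Gamma_k$, is bounded above at infinity, and is at most $\log M$ on $[-1,1]\cup\Gamma_k$. Apply the maximum principle. For $k=1$ the same argument applies with $\Gamma_k$ omitted. ∎

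**3. The estimates and their errors.** We state Blum's system with the number of cells left free. Let $y_j=-1+2j/N$, and let $M_{ij}$ and $m_{ij}$ be the maximum and minimum of $f_i$ on $[y_{j-1},y_j]$. The system is

$$H_j\ge0,\qquad\sum_{j=1}^NH_j=1,\qquad\sum_{j=1}^Nm_{ij}H_j\le a_i\le\sum_{j=1}^NM_{ij}H_j\quad(1\le i\le n).\tag{3.1}$$

A solution yields the estimate $G(y)=\sum_{y_j\le y}H_j$. For $N=n$ this is Blum's $F_n$. Both $a_i$ and $\int f_i\,dG$ lie between the two sums in (3.1), so

$$\Big|\int f_i\,d(G-F)\Big|\le\omega_i,\qquad\text{where }\omega_i=\max_j(M_{ij}-m_{ij}).\tag{3.2}$$

We consider three classes of distribution functions $G$ on $[-1,1]$:

- $\mathcal S$: the estimates given by (3.1) with $f_i(y)=y^i$. For this class we put $\delta=1/N$.
- $\mathcal M$: all $G$ with $|\int t^i\,d(G-F)|\le\delta$ for $1\le i\le n$.
- $\mathcal A$: all $G$ with $|\int t^i\,d(G-F)|\le2i\delta$ for $1\le i\le n$.

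The class $\mathcal A$ contains $\mathcal M$, and by (3.2) it contains $\mathcal S$.

THEOREM 1. *Let $F$ be arbitrary. At each continuity point $y$ of $F$, $\sup_{G\in\mathcal A}|G(y)-F(y)|\to0$. At each $y\in(-1,1)$ where $F$ has a finite derivative,*

$$\limsup\ \tau(y)\sup_{G\in\mathcal A}|G(y)-F(y)|\le\pi F'(y).\tag{3.3}$$

This contains Blum's theorem and supplies it with a rate. Indeed, let $\{f_i\}$ be any fundamental sequence and let $N=n$. With $\|\cdot\|$ the maximum norm, put

$$\beta_n(r)=\inf_{c_0,\dots,c_n}\Big\{2\Big\|t^r-c_0-\sum_{i=1}^nc_if_i\Big\|+\sum_{i=1}^n|c_i|\,\omega_i\Big\}.$$

By (3.2), $|\int t^r\,d(F_n-F)|\le\beta_n(r)$. By density and uniform continuity, $\beta_n(r)\to0$ for each $r$. We can therefore choose $n'\to\infty$ and $\delta\to0$, independently of $F$, with $\beta_n(r)\le2r\delta$ for $r\le n'$. Theorem 1, with $(n',\delta)$ in place of $(n,\delta)$, then applies to every $F_n$. We do not assert that this rate is best for every sequence. For the powers it is best, constant included.

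THEOREM 2. *Suppose that $F'>0$ almost everywhere in $(-1,1)$, the singular part of $F$ being arbitrary. Let $\mathcal C$ be $\mathcal S$ or $\mathcal M$. Then for almost every $y\in(-1,1)$,*

$$\sup_{G\in\mathcal C}\,[G(y)-F(y)]\ \sim\ \sup_{G\in\mathcal C}\,[F(y)-G(y)]\ \sim\ \frac{\pi F'(y)}{\tau(y)}.\tag{3.4}$$

*The exceptional set depends only on $F$. It contains no point at which $F$ is differentiable and near which $F'$ has a positive essential lower bound.*

THEOREM 3. *Let $\mathcal C$ be $\mathcal S$ or $\mathcal M$. Then, $F$ ranging over all distribution functions on $[-1,1]$,*

$$\sup_F\ \sup_{G\in\mathcal C}\int_{-1}^1|G(y)-F(y)|\,dy\ \sim\ \frac{\pi}{\lambda}.\tag{3.5}$$

If $n/L\to\infty$, then $k\to0$ and $\lambda\sim4L/\pi$. This covers Blum's choice $N=n$. It gives (1.2), and it shows that the largest mean error of his estimate is asymptotic to $\pi^2/(4\log n)$.

If $\delta\le(1+\sqrt2)^{-n}$, then $k=1$, and the right side of (3.4) is $\pi\sqrt{1-y^2}\,F'(y)/n$. The base $1+\sqrt2$, familiar as the growth rate of the coefficients of Chebyshev polynomials, cannot be lowered. For $k\psi_k(y)$ is strictly increasing in $k$, so any smaller base multiplies the error by a constant greater than one.

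**4. Proof of Theorem 1.** We first show that a measure with small moments almost annihilates a large family of test functions.

LEMMA 3. *Fix $0<k\le1$ and $0<\epsilon<1$. For every $\rho>1$ close enough to $1$ there are $C,c>0$ with the following property. Let $s\ge1$, and let $\eta$ be a signed measure on $[-1,1]$ of total variation at most $2$ such that*

$$\Big|\int t^i\,d\eta\Big|\le e^{-s\ell(k)},\qquad0\le i\le s/k.$$

*Then every entire function $B$ with $|B(\zeta)|\le Me^{|\operatorname{Im}\zeta|}$ satisfies*

$$\Big|\int B\big((1-\epsilon)s\,\Theta_k(t/\rho)\big)\,d\eta(t)\Big|\le CMe^{-cs}.$$

PROOF. Write $v=v_k$ and $u=(1-\epsilon/2)sv$. By Lemma 1(b) there is $R>1$, independent of $s$, with $u\le s\ell(k)$ for $|z|\le R$. Let $1<\rho<R$, and put

$$S(z)=\int\frac{d\eta(t)}{z-t},\qquad X(r)=\max_{|z|=r}|S|e^u.$$

Write $S=S_1+S_2$, where $S_1=\sum_{i\le s/k}z^{-i-1}\int t^i\,d\eta$. For $\rho\le|z|\le R$ we have $|S_1|e^u\le1/(\rho-1)$. The function $|S_2|e^u$ is subharmonic for $|z|>1$, and it is bounded at infinity by Lemma 1(c). Its maximum on $|z|=R$ is therefore at most its maximum on $|z|=\rho$. Hence

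$$X(R)\le X(\rho)+2/(\rho-1).\tag{4.1}$$

Let $\gamma=\min_{|z|=\rho}v>0$. Choose $0<\beta<\rho-1$ so that $v\le\epsilon\gamma/4$ on the closed $\beta$-neighbourhood $U$ of $[-1,1]$. The function $|S|e^u$ is subharmonic in $\{|z|<R\}\setminus U$, and it is at most $(2/\beta)e^{\epsilon\gamma s/4}$ on $\partial U$. Let $\kappa<1$ be the maximum, on $|z|=\rho$, of the harmonic measure of $|z|=R$ in this region. Then

$$X(\rho)\le\kappa X(R)+(2/\beta)e^{\epsilon\gamma s/4}.$$

Together with (4.1) this gives $X(\rho)\le Ce^{\epsilon\gamma s/4}$.

The function $g(z)=B((1-\epsilon)s\Theta_k(z/\rho))$ is analytic for $|z|<\rho$ and continuous for $|z|\le\rho$. By Lemma 1(a), $|g|\le Me^{(1-\epsilon)sv}$ there. Cauchy's formula now yields

$$\Big|\int g\,d\eta\Big|\le\rho\max_{|z|=\rho}|gS|\le\rho MX(\rho)e^{-\epsilon\gamma s/2}\le CMe^{-\epsilon\gamma s/4}.\qquad∎$$

To prove the theorem it suffices to consider a sequence of pairs $(n,\delta)$ along which $k\to k_0\in[0,1]$. Fix $0<\epsilon<1$. If $k_0>0$, put $k_1=k_0$. If $k_0=0$, choose $0<k_1<\epsilon$ with $(1-\epsilon)\ell(k_1)<\ell(0)$. Put $s=(1-\epsilon)\lambda$.

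Eventually $s/k_1\le n$ and $s\ell(k_1)\le L-c\lambda$, so that $2i\delta\le e^{-s\ell(k_1)}$ for $i\le s/k_1$. Lemma 3 therefore applies to $\eta=d(G-F)$ for every $G\in\mathcal A$. With $\vartheta(t)=(1-\epsilon)^2\Theta_{k_1}(t/\rho)$ it gives

$$\Big|\int B(\lambda\vartheta(t))\,d(G-F)(t)\Big|\le CMe^{-c\lambda},\tag{4.2}$$

uniformly in $F$ and $G$. Here $B$ may be any entire function of exponential type at most $1$ that is bounded by $M$ on the real axis, since such a function satisfies $|B(\zeta)|\le Me^{|\operatorname{Im}\zeta|}$ [3]. Note that $\vartheta'\ge(1-\epsilon)^2/\rho$ on $[-1,1]$.

We use Beurling's majorant, a standard device for comparing distribution functions [14]. After rescaling, it is an entire function $b$ of exponential type $1$ such that $h=b-1_{(-\infty,0]}$ satisfies

$$0\le h(x)\le\frac{C}{1+x^2},\qquad\int_{-\infty}^\infty h(x)\,dx=\pi.$$

Let $y$ be a continuity point of $F$. Applying (4.2) to $b(\pm(\zeta-\lambda\vartheta(y)))$, we obtain

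$$\pm[G(y)-F(y)]\le\int h\big(\pm\lambda(\vartheta(t)-\vartheta(y))\big)\,dF(t)+Ce^{-c\lambda}.\tag{4.3}$$

The integral tends to zero by dominated convergence, which proves the first assertion.

If $F'(y)$ exists, the measures $\lambda\,dF(y+x/\lambda)$ converge vaguely to $F'(y)\,dx$, and they give mass at most $CX$ to $[-X,X]$ for every $X>0$. Since $h$ is continuous except at $0$ and is $O(x^{-2})$, $\lambda$ times the integral in (4.3) tends to $\pi F'(y)/\vartheta'(y)$. As $\epsilon\to0$ and $\rho\to1$, we have $\vartheta'(y)\to\psi_{k_0}(y)$. This proves (3.3). ∎

**5. Proof of Theorem 2.** We shall construct an admissible distribution function with a jump of nearly $2\pi F'(y)/\tau(y)$ at or next to $y$. The first lemma controls a polynomial by its integral over a measurable set. Its proof uses the constrained equilibrium measure of Rakhmanov [12] and Dragnev and Saff [5].

LEMMA 4. *Let $E\subset[-1,1]$ be measurable. For almost every $y\in E$, and for every interior point $y$ of $E$, there are a continuous function $\varphi\ge0$ in the plane and a constant $C$ such that*

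$$\varphi(z)\le C|z-y|,\qquad\int_{-\infty}^\infty\frac{\varphi(t)}{(t-y)^2}\,dt<\infty,\tag{5.1}$$

*and such that, for all $s\ge1$, all polynomials $P$ of degree at most $s$, and all $z$,*

$$|P(z)|\le Cs\,e^{s\varphi(z)}\int_E|P|\,dt.\tag{5.2}$$

PROOF. For an interior point, take intervals $I'\subset I\subset E$ centred at $y$, with $I'$ half as long as $I$. Nikolskii's inequality gives $\max_{I'}|P|\le Cs\int_I|P|$. By the maximum principle, the Green function of the complement of $I'$ serves as $\varphi$.

In general we may assume $|E|>0$. By the density theorem and Egorov's theorem there is a compact $E'\subset E$, with $|E\setminus E'|$ as small as we please, and an $r_0>0$ such that

$$|E\cap[x-r,x+r]|\ge r\qquad(x\in E',\ 0<r\le r_0).\tag{5.3}$$

Let $T>1/|E'|$. Among probability densities $0\le\sigma\le T1_{E'}$ choose one that maximizes $\iint\log|t-t'|\,\sigma(t)\sigma(t')\,dt\,dt'$. It exists because these densities form a weakly compact set in $L^2$ and the kernel is square integrable.

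The potential $V(z)=\int\log|z-t|\,\sigma(t)\,dt$ is continuous. By the first variation there is a number $V_0$ such that $V\ge V_0$ almost everywhere on $\{\sigma>0\}$, and $V\le V_0$ almost everywhere on $E'\cap\{\sigma<T\}$. By continuity and the minimum principle, $\varphi=V-V_0\ge0$ in the whole plane. Hence $\varphi$ vanishes on $E'$ outside a set of measure at most $1/T$. As $T$ is arbitrarily large, it suffices to prove (5.1) and (5.2) at a real zero $y$ of $\varphi$.

For real $x$ and $t>0$ we have $0\le\partial_t\varphi(x+it)\le\pi T$. Thus $\varphi(y+it)\le\pi Tt$. Poisson's formula and monotone convergence as $t\to0$ show that the integral in (5.1) is at most $\pi^2T$. By monotonicity and Harnack's inequality,

$$\varphi(z)\le\varphi(\operatorname{Re}z+i|z-y|)\le C\varphi(y+i|z-y|)\le C|z-y|.$$

It remains to prove (5.2). By the maximum principle, $W=|P|e^{-s\varphi}$ attains its supremum $W^*$ at a point $x$ of the support of $\sigma$. Thus $x\in E'$. In the disc $|z-x|<2/s$ the function

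$$V_1(z)=s\int_{|t-x|\le2/s}\log(s|z-t|)\,\sigma(t)\,dt$$

is bounded in absolute value by $CT$, and $s\varphi-V_1$ is harmonic. Hence $We^{V_1}=|g|$ for some $g$ analytic in this disc, with $|g|\le CW^*$ and $|g(x)|\ge W^*/C$. Cauchy's estimate for $g'$ gives $|P|\ge W\ge cW^*$ for $|z-x|\le c/s$. By (5.3), $\int_E|P|\ge c'W^*/s$, which is (5.2). ∎

The next proof combines the usual duality for moment problems [8] with two devices from the study of Christoffel functions: a Poisson integral estimate, as in [10], and passage to an entire limit function, as in [9].

LEMMA 5. *Let $\mu$ be a finite measure on $[-1,1]$ with $\mu'>0$ almost everywhere. Almost every $y\in(-1,1)$ has the following property. Fix $\rho>1$, $c_*>0$ and $0<\epsilon<1$, and let $x=y+o(1/\lambda)$. Then eventually there is a positive measure $\nu$ on $[-1,1]$, of the same total mass as $\mu$, with*

$$\Big|\int t^i\,d(\nu-\mu)\Big|\le c_*\delta\rho^i\quad(1\le i\le n),\qquad\nu(\{x\})\ge J:=(1-\epsilon)\frac{2\pi\mu'(y)}{\tau(y)}.$$

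*The property holds at every point of differentiability near which $\mu'$ has a positive essential lower bound.*

PROOF. Let $y$ be a point where $0<\mu'(y)<\infty$ and where Lemma 4 holds for a set $E$ on which $\mu'$ has a positive essential lower bound. This covers all the points in question. Suppose that the assertion fails along a sequence, on which we may assume $k\to k_0$.

The vector $(\int t^i\,d\mu-Jx^i)_{0\le i\le n}$ then lies outside a closed convex set, namely the sum of the cone of moment vectors of positive measures and the box $\{0\}\times\prod_{i=1}^n[-c_*\delta\rho^i,c_*\delta\rho^i]$. A separating hyperplane gives a real polynomial $P=\sum_{i=0}^nc_it^i$, nonnegative on $[-1,1]$, which we may normalize so that

$$P(x)=1,\qquad\int P\,d\mu+c_*\delta\sum_{i\ge1}|c_i|\rho^i<J.$$

Since $J\to0$, eventually $\sum_{i\ge1}|c_i|\rho^i\le e^L$.

Let $K=\max(1,2/\log\rho)$. If $k=1$, the degree is at most $\lambda$. If $k<1$, then $L\le\lambda$, so $\sum_{i>K\lambda}|c_i|\le e^{-\lambda}$; in this case we delete these terms and add $e^{-\lambda}$. In either case we have a polynomial, again called $P$, of degree at most $\min(n,K\lambda)$ and nonnegative on $[-1,1]$, with

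$$P(x)\to1,\qquad\max_{|z|\le1}|P|\le4e^L,\qquad\int P\,d\mu\le J+O(e^{-\lambda})=O(1/\lambda).\tag{5.4}$$

We bound $P$ in two ways. The subset of $[-1,1]$ where $P>1$ has $\mu$-measure tending to zero. Since $\mu'>0$ almost everywhere, its Lebesgue measure also tends to zero. Remez's inequality [4] states that if a polynomial of degree $q$ is bounded by $1$ off a subset of $[-1,1]$ of measure $a\le1$, then it is bounded by $e^{Cq\sqrt a}$ on $[-1,1]$. Thus $\max_{[-1,1]}P\le e^{o(\lambda)}$. Lemma 2 gives the first of the following bounds, and Lemma 4 with (5.4) gives the second:

$$\log|P|\le\lambda\,(v_k+o(1)),\qquad|P|\le C_0e^{K\lambda\varphi}.\tag{5.5}$$

Both hold uniformly in the plane, and we may take $C_0\ge1$. By (5.1), the functions $P(y+\zeta/\lambda)$ are locally uniformly bounded. A subsequence converges to an entire function $f$, nonnegative on the real axis, with $f(0)=1$.

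We now estimate the type of $f$. Let $\chi>\psi_{k_0}(y)$. Choose $a>0$ so that, for all $k$ near $k_0$, $v_k(z)\le\chi\operatorname{Im}z$ in the half-disc $|z-y|\le a$, $\operatorname{Im}z\ge0$. Let $\omega$ be the harmonic measure of the semicircle in this half-disc. The function $u=\lambda^{-1}\log^+(|P|/C_0)$ is subharmonic, so (5.5) and the maximum principle give

$$u(z)\le\chi\operatorname{Im}z+o(1)\,\omega(z)+\frac{\operatorname{Im}z}{\pi}\int_{y-a}^{y+a}\frac{u(t)}{|t-z|^2}\,dt.$$

Put $z=y+\zeta/\lambda$, with $\zeta$ fixed and $\operatorname{Im}\zeta>0$. Then $\omega(z)=O(1/\lambda)$ and $|t-z|\ge|t-y|\sin(\arg\zeta)$. By (5.5), $u(t)\to0$ and $u(t)\le K\varphi(t)$ on the diameter. So the last integral tends to zero, by (5.1) and dominated convergence. It follows, using the symmetry of $f$, that $|f(\zeta)|\le C_0e^{\chi|\operatorname{Im}\zeta|}$.

The vague convergence of $\lambda\,d\mu(y+t/\lambda)$ to $\mu'(y)\,dt$, together with (5.4), gives

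$$\mu'(y)\int_{-\infty}^\infty f\,dt\le\lim\lambda J=(1-\epsilon)\frac{2\pi\mu'(y)}{\psi_{k_0}(y)}.$$

So $f$ is integrable and of exponential type at most $\chi$. Poisson summation gives

$$\int_{-\infty}^\infty f\,dt=\frac{2\pi}{\chi}\sum_{j=-\infty}^\infty f(2\pi j/\chi)\ge\frac{2\pi}{\chi}.$$

For $\chi$ close to $\psi_{k_0}(y)$ this is a contradiction. ∎

The last lemma passes from small moment errors to solutions of Blum's system.

LEMMA 6. *Let $0<r_1<1$, and let $q\ge0$ have finite positive integral over $[r_1,1]$. There is $0<c_*<1$ such that the following holds for all large $N$ and all $n$. Let $F,G$ be distribution functions on $[-1,1]$ with $dG\ge q\,dt$ on $[r_1,1]$ and*

$$\Big|\int t^i\,d(G-F)\Big|\le c_*r_1^i/N,\qquad1\le i\le n.$$

*Write $dG$ in any way as a sum of positive measures carried by the closed cells $[y_{j-1},y_j]$. Then their masses $H_j$ solve (3.1) for $f_i(y)=y^i$.*

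PROOF. On every cell $M_{ij}-t^i\ge0$, and on cells contained in $[r_1,1]$ we have $M_{ij}-t^i\ge r_1^i(y_j-t)$. Summing over the latter cells,

$$\sum_jM_{ij}H_j-\int t^i\,dG\ \ge\ r_1^i\sum\int_{y_{j-1}}^{y_j}(y_j-t)\,q(t)\,dt=\frac{r_1^i}{N}\Big(\int_{r_1}^1q\,dt+o(1)\Big).$$

The last equality is clear for continuous $q$, and follows in general by approximation in $L^1$. Its $o(1)$ does not depend on $i$. The same estimate holds for $\int t^i\,dG-\sum_jm_{ij}H_j$. Any $c_*<\min(1,\int q)$ will do. ∎

We can now prove the theorem. Take a rational $r$ with $|y|<r<1$, and take $r<r_1<1$. Let $c_*$ be given by Lemma 6 with $q=F'$. Apply Lemma 5, with $\rho=r_1/r$, to the restriction of $dF$ to $[-r,r]$, dilated to $[-1,1]$. Only countably many $r$ occur, so the exceptional set of $y$ is null and depends only on $F$.

Undo the dilation and restore the part of $dF$ outside $[-r,r]$. For any $x=y+o(1/\lambda)$ we obtain a distribution function $G$, with $dG=dF$ outside $[-r,r]$, whose $i$th moment is within $c_*\delta r_1^i$ of that of $F$ for $i\le n$. Its jump at $x$ is at least

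$$J=(1-\epsilon)\frac{2\pi rF'(y)}{\lambda\psi_k(y/r)}.$$

For $\mathcal C=\mathcal M$, take $x=y$. Then $G\in\mathcal M$, and $G$ remains in $\mathcal M$ if the jump is moved slightly to the right.

For $\mathcal C=\mathcal S$, let $x$ be the last $y_j\le y$. This is permitted because $\lambda/N\to0$. By Lemma 6 we get a solution of (3.1) whether the jump is assigned to the cell on its left or to the cell on its right.

In both cases $\mathcal C$ has two members whose values at $y$ differ by at least $J$. By Theorem 1, each value is within $(\pi F'(y)+o(1))/\tau(y)$ of $F(y)$. Each supremum in (3.4) therefore lies between

$$J-\frac{\pi F'(y)+o(1)}{\tau(y)}\qquad\text{and}\qquad\frac{\pi F'(y)+o(1)}{\tau(y)}.$$

Let $\epsilon\to0$ and $r\to1$. Since $\psi_k(y/r)/\psi_k(y)\to1$ uniformly in $k$, (3.4) follows. ∎

**6. Proof of Theorem 3.** The integral in (3.5) is the supremum of $\int g\,d(G-F)$ over all $g$ with $g(0)=0$ and Lipschitz constant at most $1$.

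For the upper bound, let $\vartheta$ be as in §4. The function $g\circ(\lambda\vartheta)^{-1}$, continued by constants to the whole line, is bounded by $1$ and has Lipschitz constant at most $D=\rho/((1-\epsilon)^2\lambda)$. By Krein's form of Favard's theorem [1], it lies uniformly within $\pi D/2$ of an entire function of exponential type at most $1$. Hence (4.2) gives

$$\int g\,d(G-F)\le\pi D+Ce^{-c\lambda}$$

for all $F$ and all $G\in\mathcal A$. Letting $\epsilon\to0$ and $\rho\to1$ proves the upper bound.

For the lower bound, fix $0<\epsilon<1$ and $0<r<1$. Let $c_*$ be given by Lemma 6 with $r_1=r$ and $q=\epsilon/2$. Put

$$\Lambda=(1+\epsilon)\lambda,\qquad g_0(t)=\Lambda^{-1}\arcsin(\cos\Lambda t),$$

so that $g_0$ has Lipschitz constant $1$. Define a seminorm on $C[-1,1]$ by

$$\mathcal N(g)=\inf_P\Big\{2\|g-P\|+c_*\delta\sum_{i\ge1}|c_i|\Big\},\qquad P=\sum_{i=0}^nc_it^i.$$

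We claim that eventually $\mathcal N(g_0)\ge(1-\epsilon)\pi/\Lambda$.

If not, then along a sequence there are real polynomials $Q=\Lambda P$ of degree at most $n$ with $\|Q-\Lambda g_0\|\le(1-\epsilon)\pi/2$. They satisfy $|Q|\le\pi$ on $[-1,1]$ and $|Q|\le Ce^L$ for $|z|\le1$. By Lemma 2 and $\psi_k(0)=1$, a subsequence of $Q(\zeta/\Lambda)$ converges to an entire function $f$ with

$$|f(\zeta)|\le Ce^{|\operatorname{Im}\zeta|/(1+\epsilon)},\qquad(-1)^jf(j\pi)\ge\epsilon\pi/2\quad\text{for all integers }j.$$

Thus $f(0)\ne0$, and $f$ has a zero in every interval $(j\pi,(j+1)\pi)$. Jensen's formula on $|\zeta|=R$ gives

$$\frac{2R}{\pi}-O(\log R)\le\frac{2R}{\pi(1+\epsilon)}+O(1),$$

which is false for large $R$. This proves the claim.

By the Hahn–Banach theorem there is a signed measure $\eta$, dominated as a functional by $\mathcal N$, with $\int g_0\,d\eta=\mathcal N(g_0)$. It has total mass zero and total variation at most $2$, and $|\int t^i\,d\eta|\le c_*\delta$ for $1\le i\le n$. Write $\eta=\mu_1-\mu_0$ with $\mu_0,\mu_1$ probability measures. Contract each of these to $[-r,r]$, and mix it, with weight $1-\epsilon$, with the uniform distribution on $[-1,1]$.

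The resulting distribution functions $F$ and $G$ satisfy

$$\Big|\int t^i\,d(G-F)\Big|\le c_*\delta r^i\quad(1\le i\le n),\qquad\int|G-F|\,dy\ge\frac{(1-\epsilon)^2r\pi}{(1+\epsilon)\lambda}.$$

Thus $G\in\mathcal M$. When $\delta=1/N$, Lemma 6 gives a member of $\mathcal S$ whose mean distance from $G$ is at most $2/N=o(1/\lambda)$. Letting $\epsilon\to0$ and $r\to1$ completes the proof. ∎
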